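# Better Consistency for Online Budget-Feasible Mechanisms with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with a hard budget and a submodular valuation meets strategic sellers in random order, and holds a possibly wrong prediction of the optimal value. Amanatidis et al. [1] gave truthful mechanisms for this problem whose consistency approaches 6 for monotone valuations and 19 for non-monotone ones. We lower these constants to $2+\sqrt2\approx3.414$ and $10$. No mechanism can do better than 2. For monotone valuations, our mechanism first waits for a single valuable seller and then posts linear prices. The main work is a potential argument that controls the loss from sellers who become unaffordable. Together with a simple sampling mechanism, this improves the whole consistency–robustness tradeoff of [1]. For example, one mechanism is both 3.96-consistent and 114-robust.

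## 1 Introduction

In a budget-feasible procurement auction, a model due to Singer [2], an auctioneer hires agents whose costs are private. She wants a valuable set of agents, but her payments must induce truthful reports and fit within a budget. In applications such as crowdsourcing, the agents appear one at a time and each needs an immediate answer.

One difficulty online is that the auctioneer does not know how much value her budget can buy. Amanatidis, Markakis, Santorinaios, Schäfer, Tsamopoulos and Tsikiridis [1] therefore give her a prediction of the optimal value. A mechanism is judged by its ratio when the prediction is right (*consistency*) and when it is arbitrary (*robustness*).

Their main result (Theorem 3.3 and Corollaries 3.4 and 3.5 in [1]) concerns monotone submodular valuations. For a tolerance $\tau$ and a prediction equal to $1-\varepsilon$ times the optimum, it gives the ratio
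$$\Big(\tau\,\frac{1-\varepsilon}{6}+\frac{1-\tau}{146}\Big)^{-1}.$$
They also prove that consistency below 2 is impossible. We narrow the gap between 2 and 6.

**Our Contribution.** We keep the model and the prediction of [1]. All our mechanisms are universally truthful, individually rational and budget-feasible, and run in polynomial time with value queries.

- Our main result, in Section 3, replaces 6 by $2+\sqrt2$. The prediction-based mechanism of [1] tosses a coin to choose between hiring one valuable agent and posting linear prices. We do these two things one after the other, which exploits the random order. The resulting mechanism only posts prices and makes one value query per agent. Our analysis of it is tight, and covers both overestimates and underestimates.
- In the same section we replace 146 by 19. This part combines known ideas with a second-moment bound, and we have not tried to optimize it. Any better prediction-free mechanism can be used in its place.
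- In Section 4 we treat non-monotone valuations. There the constants 19 and 445 of [1] become 10 and 62.

**Related Work.** Offline and without predictions, the optimal randomized ratio for additive valuations is 2 [3, 4]. For submodular valuations, Han and Lu [5] obtain 3.796 in the monotone case and 9.735 in general.

The random-order problem goes back to Badanidiyuru, Kleinberg and Singer [6], whose linear prices we use. Amanatidis, Kleer and Schäfer [7] handled non-monotone valuations by growing two disjoint solutions, and we borrow this device. The constants of [1] appear to be the best published ones for truthful online mechanisms. With posted prices only and no prediction, Charalampopoulos, Fotakis and Tolias [8] obtain the ratio 1046 for monotone valuations.

Without incentives or predictions, Klimm and Knaack [9] obtain 14.85 for the monotone submodular knapsack secretary problem. Our sampling mechanism shares their random choice between a feasible prefix and the first overflowing item. Treating large and small items in consecutive phases is an idea from the additive knapsack secretary problem, used by Albers, Khan and Ladewig [10] and by Balkanski et al. [11]. Offering the leftover budget as a price also appears in [5]. The new ingredient here is the analysis of the second phase, in Lemmas 3.5 and 3.6.

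## 2 Preliminaries

There is a set $N=[n]$ of agents, a budget $B$, and a submodular valuation $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. Agent $i$ has a private cost $c_i\in(0,B]$. We write $S+i=S\cup\{i\}$, $v(i\mid S)=v(S+i)-v(S)$ and $x^+=\max\{x,0\}$. For a vector $x$, we write $x(A)=\sum_{i\in A}x_i$. Fix a set $S^*$ that maximizes $v$ subject to $c(S^*)\le B$, and let $\mathrm{OPT}=v(S^*)$.

The agents arrive in uniformly random order. The mechanism knows $n$ and may query $v$ only on agents who have arrived. We describe the order by independent arrival times $t_i$, uniform on $[0,1]$. A mechanism implements "the agents arriving before time $s$" by taking the first $\xi$ agents, where $\xi\sim\mathrm{Bin}(n,s)$.

**Mechanism Design.** Each agent reports a cost in $[0,B]$ on arrival, and is then irrevocably rejected or hired for some payment. A deterministic mechanism is *budget-feasible* if its payments total at most $B$. It is *individually rational* if each hired agent receives at least her report. It is *truthful* if, for every order, reporting the true cost is a dominant strategy. Our mechanisms are distributions over deterministic mechanisms with all three properties, so they are *universally truthful*. We therefore identify reports with costs. An agent *accepts* a price if it is positive and at least her cost.

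**Predictions.** The mechanism receives a number $\omega>0$ and outputs a set $S$. It is *$\alpha$-consistent* if $\alpha\,\mathbb E[v(S)]\ge\mathrm{OPT}$ whenever $\omega=\mathrm{OPT}$. It is *$\alpha$-robust* if this holds for every $\omega>0$.

**Tools.** For $i\in S^*$ and $S\subseteq N$, let
$$w_i(S)=v\big(i\mid S\cup\{j\in S^*:j<i\}\big),\qquad w_i=w_i(\emptyset).$$
These weights telescope:
$$\sum_{i\in S^*}w_i(S)=v(S\cup S^*)-v(S).\tag{1}$$
Submodularity gives $w_i(S)\le v(i\mid S)$, and $v(A)\ge w(A)$ for $A\subseteq S^*$. Optimality of $S^*$ gives $w_i\ge v(i\mid S^*\setminus\{i\})\ge0$. If $v$ is monotone, then $w_i(S)$ is non-increasing in $S$.

The next lemma is the standard argument for linear prices [6, 7, 1].

**Lemma 2.1.** *Let $k\in\{1,2\}$, with $v$ monotone if $k=1$, and let $\lambda\ge0$. Start with empty sets $S_1,\dots,S_k$. For each processed agent $i$, let $m_i=\max_jv(i\mid S_j)$ at her arrival. Suppose that she is either discarded, or has $m_i>0$ and joins a set attaining this maximum. Let $A\subseteq S^*$ be a set of processed agents such that $m_i\le\lambda c_i$ for every discarded $i\in A$. Then the final sets satisfy*
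$$\sum_{j=1}^kv(S_j)\ge\sum_{i\in A}\Big(\frac{w_i}k-\lambda c_i\Big).$$

*Proof.* Let $V$ be the left side. Every $i\in A\setminus S_j$ has $v(i\mid S_j)\le m_i$. The $m_i$ of the agents placed in the other set, if there is one, are positive and sum to its value. Hence $v(S_j\cup A)\le V+\lambda c(A)$.

Also $v(A)\le\sum_jv(S_j\cup A)$. For $k=1$ this is monotonicity. For $k=2$ it follows from submodularity and non-negativity, since the two sets intersect in $A$. So $w(A)\le v(A)\le k(V+\lambda c(A))$. ∎

We also use two offline algorithms.

**Theorem 2.2** (Sviridenko [12]; Kulik, Shachnai and Tamir [13]). *Maximizing a monotone submodular function under a knapsack constraint has a deterministic polynomial-time $(1-1/e)$-approximation. For non-negative submodular functions and every fixed $\delta>0$, a randomized polynomial-time algorithm returns a feasible set with expected value at least $1/e-\delta$ times the optimum.*

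A feasible set never exceeds the optimum. So the best of a constant number of runs of the second algorithm is a $0.365$-approximation with probability at least $0.999$.

## 3 A Two-Phase Prediction-Augmented Mechanism

In this section $v$ is monotone, except that we state and analyze Mechanism 3 for $k=2$ as well, for later use. As in [1], the overall mechanism mixes a component that trusts the prediction with one that ignores it.

> **Mechanism 1** (tolerance $\tau\in[0,1]$). With probability $\tau$, run Mechanism 2. Otherwise run Mechanism 3 with $k=1$.

> **Mechanism 2** (uses $\omega$). Let $s=1-1/\sqrt2$ and $\lambda=2s\omega$.
>
> 1. Among the agents arriving before time $s$, hire the first with $v(i)\ge\lambda/2$, pay her $B$, and stop.
> 2. If nobody was hired, set $S=\emptyset$ and $B'=B$. Offer each later agent $i$ the price $p_i=\min\{B\,v(i\mid S)/\lambda,\ B'\}$. If she accepts, add her to $S$ and subtract $p_i$ from $B'$.

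> **Mechanism 3** (ignores $\omega$). Let $(\gamma,q)=(1-1/e,\ 0.3)$ if $k=1$, and $(\gamma,q)=(0.365,\ 0.15)$ if $k=2$.
>
> *With probability $q$* (Dynkin's rule): hire the first agent after time $1/e$ whose value beats all earlier values, with ties broken by index. Pay her $B$.
>
> *With probability $1-q$:*
>
> 1. Draw $J$ uniformly from $\{0,\dots,k\}$ and set $S_0=\dots=S_k=\emptyset$.
> 2. Reject the set $N_1$ of agents arriving before time $1/2$. Compute a $\gamma$-approximate solution $T_1$ on $N_1$ as in Section 2. Set $\lambda=v(T_1)/(k(1+\gamma))$, and stop if $\lambda=0$.
> 3. For each later agent $i$, choose $j\in\{1,\dots,k\}$ maximizing $m_i=v(i\mid S_j)$, and let $p_i=\min\{B,\ Bm_i/\lambda\}$. If she accepts $p_i$ and $v(S_j)+m_i\le\lambda$, add her to $S_j$. If she accepts and $v(S_j)+m_i>\lambda$, put her in $S_0$ and stop.
>
> An agent is hired, at price $p_i$, exactly when she is put in $S_J$.

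**Lemma 3.1.** *Mechanisms 1–3 are universally truthful, individually rational and budget-feasible.*

*Proof.* Fix the order, the random choices and the other reports. Then an agent either cannot be hired, or is hired exactly when she accepts a price that does not depend on her report. This gives the first two properties.

Mechanism 2 never offers more than its remaining budget. Mechanism 3 either pays one agent at most $B$, or pays a set $S_j$ with $j\ge1$ a total of $Bv(S_j)/\lambda\le B$. ∎

**Theorem 3.2.** *For every monotone submodular $v$ and every $\omega>0$, Mechanism 1 satisfies $\mathbb E[v(S)]\ge(\tau f_1+(1-\tau)f_2)\,\mathrm{OPT}$, where $f_2=1/19$ and*
$$f_1=\begin{cases}\dfrac{1-\varepsilon}{2+\sqrt2}&\text{if }\omega=(1-\varepsilon)\mathrm{OPT},\ \varepsilon\in[0,1),\\[3mm]\dfrac{(1-\sqrt2\,\varepsilon)^+}{2+\sqrt2}&\text{if }\omega=(1+\varepsilon)\mathrm{OPT},\ \varepsilon\ge0.\end{cases}$$

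**Corollary 3.3.** *Mechanism 1 has consistency $\big(\frac{\tau}{2+\sqrt2}+\frac{1-\tau}{19}\big)^{-1}$ and, for $\tau<1$, robustness $\frac{19}{1-\tau}$. With $\tau=5/6$ it is $3.96$-consistent and $114$-robust.*

So a single value of $\tau$ beats both endpoints, 6 and 146, of the tradeoff in [1]. We analyze the two components separately, starting with the main one.

**Lemma 3.4.** *Mechanism 2 satisfies $\mathbb E[v(S)]\ge\big(\min\{\mathrm{OPT},\omega\}-\lambda\big)/\sqrt2$.*

We first fix notation. Rescale costs and values so that $B=\lambda=1$. Then $\omega=1+1/\sqrt2$. Put
$$\Delta=\min\{\mathrm{OPT},\omega\}-1\le\frac1{\sqrt2},\qquad\theta=(1-s)\Delta=\frac\Delta{\sqrt2}\le\frac12,\qquad\kappa=\frac{1-s}s=1+\sqrt2.$$
Note that $1/\kappa=\sqrt2\,s=1-2s$. We must show $\mathbb E[v(S)]\ge\theta$, and may assume $\Delta>0$.

Call an agent *large* if $v(i)\ge1/2$. Fix the arrival times of all agents outside $S^*$. If a large one among them arrives before time $s$, then $v(S)\ge1/2\ge\theta$. So assume that none does.

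Let $L$ be the set of large agents in $S^*$, and let $\mathcal E$ be the event that none of them arrives before time $s$. The second phase runs exactly on $\mathcal E$. Given $\mathcal E$, the times $t_i$ with $i\in S^*$ are independent. On $[s,1]$, the time $t_i$ has density
$$h_i=\sqrt2\quad\text{if }i\in L,\qquad h_i=1\quad\text{otherwise}.$$

**The potential.** Fix a target $D\in(0,\Delta]$, which is used only in the analysis. For $S\subseteq N$ and $i\in S^*$, define
$$g(S)=(D-v(S))^+,\qquad d_i(S)=(w_i(S)-c_i)^+,\qquad a_i=(c_i+D-1)^+\le D.$$
We call $g$ the *gap* and $d_i$ the *surplus* of $i$. By (1), monotonicity and $c(S^*)\le1$,
$$\sum_{i\in S^*}d_i(S)\ge g(S).\tag2$$

An agent $i\in S^*$ is *live* at $S$ if $d_i(S)>0$, which implies $i\notin S$. When $g(S)>0$, a live agent is *active* if $a_i\le g(S)$, and *blocked* otherwise. When $g(S)=0$, no agent is active.

An agent who is active at the current set accepts her second-phase offer. Indeed, accepting a price below one's marginal value would push $v(S)$ above 1. Since $v(S)<D<1$, this has not happened, and so
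$$B'=1-v(S)=1-D+g(S)\ge1-D+a_i\ge c_i.$$
Moreover, $v(i\mid S)\ge w_i(S)>c_i$.

To account for agents who are blocked or may become so, define the *risk* of a live agent as
$$r_i(S)=\min\{a_i,g(S)\}+\kappa\min\{a_i,d_i(S)\}.$$
Agents who are not live have risk 0. Let
$$R=\sum_{i\in S^*}r_i,\qquad\Psi=\max\{g,R\},\qquad K=\frac{\Psi-g}{\kappa}\ge0.$$
The functions $g$, $r_i$ and $\Psi$ are non-increasing in $S$.

We claim that
$$r_i(S)\le h_i\,w_i(S).\tag3$$
This is trivial unless $i$ is live and $a_i>0$. In that case let $\mu=\min\{a_i,d_i(S)\}$. Then $w_i(S)\ge1-D+a_i+\mu$ and $r_i(S)\le a_i+\kappa\mu$. If $i\notin L$, then $w_i(S)<1/2$ gives $2\mu<D-1/2$. Since $D\le1/\sqrt2$,
$$w_i(S)-r_i(S)\ge1-D-\sqrt2\,\mu\ge1-D-\frac{D-1/2}{\sqrt2}>0.$$
If $i\in L$, then $\mu\le a_i\le D$ gives
$$\sqrt2\,w_i(S)-r_i(S)\ge\sqrt2(1-D)+(\sqrt2-1)a_i-\mu\ge\sqrt2-2D\ge0.$$
This proves (3). The next lemma shows that the active agents always offer enough progress, both in $g$ and in $\Psi$.

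**Lemma 3.5.** *For every $S\subseteq N$ and each $G\in\{g,\Psi\}$,*
$$\sum_{i\text{ active at }S}h_i\big(G(S)-G(S+i)\big)\ge g(S)-K(S).$$

*Proof.* We omit the argument $S$ from $g,d_i,r_i,R,\Psi$ and $K$. The claim is trivial if $g=0$, so let $g>0$. For active $i$, put
$$\delta_i=g-g(S+i)\ge\min\{g,w_i(S)\}\ge\min\{g,d_i\}.$$
Let $x=\min\{g,\sum_{j\text{ blocked}}d_j\}$. By (2), $\sum_{i\text{ active}}\delta_i\ge g-x$.

**Case 1: some agent is blocked.** Each blocked $j$ has $r_j\ge g+\kappa\min\{g,d_j\}$. Hence $\Psi=R\ge g+\kappa x$, so $K\ge x$. This proves the claim for $G=g$.

Adding an active agent $i$ lowers the risk of a blocked agent $j$ by at least $\delta_i$, through the term $\min\{a_j,g\}=g$. Both $g$ and $R$ therefore fall by at least $\delta_i$, and so does $\Psi$. This proves the claim for $G=\Psi$.

**Case 2: no agent is blocked.** Now $x=0$, which settles $G=g$. Let $\zeta=\Psi-R\ge0$. Since $R(S+i)\le R-r_i$, every active $i$ satisfies
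$$\Psi-\Psi(S+i)\ge\min\{g,\ w_i(S),\ \zeta+r_i\}.$$

- If this minimum equals $g$ for some $i$, the sum is at least $g$.
- If it equals $w_i(S)$ for every $i$, the sum is at least $g$ by (2).
- Otherwise some agent contributes at least $\zeta+r_i$, and by (3) every other live agent $j$ contributes at least $r_j$. The sum is then at least $\zeta+R=\Psi\ge g$. ∎

From now on write $d_i=d_i(\emptyset)$, and let
$$\ell(D)=sR(\emptyset)=\sum_{i:\,d_i>0}\big(s\,a_i+(1-s)\min\{a_i,d_i\}\big)\le\sum_{i:\,d_i>0}a_i.\tag4$$
Recall that the $a_i$ depend on $D$.

**Lemma 3.6.** *For every $D\in(0,\Delta]$, the output of Mechanism 2 satisfies*
$$\mathbb E[v(S)\mid\mathcal E]\ge\min\{(1-s)D,\ D-\ell(D)\}.$$

*Proof.* All expectations are conditioned on $\mathcal E$. For $t\in[s,1]$, let $S_t$ be the set hired strictly before time $t$. Put $\rho(t)=1+s-t$ and $\eta(t)=s/\rho(t)$, so that $\eta$ rises from $s$ to 1. Define
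$$H(t,S)=\eta\,g(S)+(1-\eta)K(S)=\Big(\eta-\frac{1-\eta}\kappa\Big)g(S)+\frac{1-\eta}\kappa\,\Psi(S).$$
Then $H(s,\emptyset)=s\Psi(\emptyset)$ and $H(1,S)=g(S)$. The two coefficients on the right are non-negative and sum to $\eta$. In particular, no hire increases $H$.

Let $\varphi_i(t,S)=H(t,S)-H(t,S+i)$ if $i$ is active at $S$, and $\varphi_i(t,S)=0$ otherwise. Since $\eta'=\eta/\rho$, Lemma 3.5 gives
$$\partial_tH(t,S)=\frac{\eta}{\rho}\big(g(S)-K(S)\big)\le\frac1{\rho(t)}\sum_{i\in S^*}h_i\varphi_i(t,S).\tag5$$
Active agents accept their offers. Counting only the drops of $H$ that they cause, we get, almost surely,
$$H(1,S_1)\le H(s,\emptyset)+\int_s^1\partial_tH(t,S_t)\,dt-\sum_{i\in S^*:\,t_i\ge s}\varphi_i(t_i,S_{t_i}).\tag6$$

Fix $i\in S^*$. Let $S_t^{-i}$ be the set hired before time $t$ when $i$ is deleted and all other times are unchanged. This process is independent of $t_i$, and $S_{t_i}=S^{-i}_{t_i}$. So the term of $i$ in the last sum of (6) has expectation
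$$h_i\int_s^1\mathbb E\big[\varphi_i(t,S_t^{-i})\big]\,dt.$$

Next we compare the two runs. Suppose $\varphi_i(t,S_t)>0$. Then $i\notin S_t$. An agent who is not hired has no effect on the mechanism, so $S_t=S_t^{-i}$, and $i$ is active at $S_t^{-i}$. Her marginal value and the remaining budget only decrease over time, so she would have accepted at any time in $[s,t)$. Hence $t_i\notin[s,t)$. This shows
$$\varphi_i(t,S_t)\le\varphi_i(t,S_t^{-i})\cdot\mathbf 1\big[t_i\notin[s,t)\big].$$
The two factors are independent, and the second has mean $1-h_i(t-s)\le\rho(t)$. So the term of $i$ in (6) has expectation at least
$$\int_s^1\frac{h_i}{\rho(t)}\,\mathbb E[\varphi_i(t,S_t)]\,dt.$$

By (5), the sum in (6) is therefore at least the integral in (6), in expectation. Thus $\mathbb E[g(S_1)]\le s\Psi(\emptyset)=\max\{sD,\ell(D)\}$. The lemma follows from $v(S_1)\ge D-g(S_1)$. ∎

It remains to choose $D$, and to use the gain from the first phase.

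*Proof of Lemma 3.4.* Let $P=\Pr[\mathcal E]=(1-s)^{|L|}$ and $X=\sum_{i\in L}(v(i)-\theta)\ge0$. Outside $\mathcal E$, the mechanism hires an agent of value at least $\theta$. Each $i\in L$ is the only large agent of the first phase with probability $s(1-s)^{|L|-1}=P/\kappa$. Hence
$$\mathbb E[v(S)]\ge(1-P)\theta+P\Big(\frac X\kappa+\mathbb E[v(S)\mid\mathcal E]\Big).\tag7$$
It suffices to show $\mathbb E[v(S)\mid\mathcal E]\ge T$, where $T=\theta-X/\kappa$. We may assume $T>0$. By Lemma 3.6, it is enough to find
$$D\in[\sqrt2\,T,\Delta]\quad\text{with}\quad D-\ell(D)\ge T.$$

Call $i\in S^*$ *heavy* if $d_i>0$ and $c_i>1-\Delta$. Only heavy agents contribute to (4). There are at most three, because $1-\Delta>1/4$. We refer to them as $1,2,3$, in order of non-increasing cost.

**Case 1: zero or three heavy agents.** Take $D=\Delta$. By (4) and $c(S^*)\le1$, we have $\ell(\Delta)\le(3\Delta-2)^+$. This is at most $s\Delta$, since $\Delta\le1/\sqrt2<2/(3-s)$. So $\Delta-\ell(\Delta)\ge\theta\ge T$.

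**Case 2: one heavy agent.** Take $D=\Delta$. If she is not large, then $c_1<w_1<1/2$, and $\ell(\Delta)\le a_1<\Delta-1/2\le s\Delta$. If she is large, (3) gives
$$\ell(\Delta)\le\sqrt2\,s\,w_1\le\sqrt2\,s(\theta+X)=s\Delta+X/\kappa.$$
Either way, $\Delta-\ell(\Delta)\ge T$.

**Case 3: two heavy agents.** Since $\theta\le1/2$, we have $w_1\le1/2+X$ and $w_1+w_2\le1+X$. Let $z=2-c_1-c_2$.

*(a) Suppose $z\le\kappa T$.* Take $D=\Delta$. Then $a_1+a_2=2\Delta-z$ and $d_1+d_2\le X-1+z$. By (4),
$$\Delta-\ell(\Delta)\ge\Delta-s(2\Delta-z)-(1-s)(X-1+z)=\frac{\Delta-z}\kappa+\frac{1-X}{\sqrt2}.$$
Now $\Delta/\kappa+1/\sqrt2\ge\Delta/\kappa+\Delta=2\theta$, and $1/\sqrt2\le2/\kappa$. So the right side is at least $2\theta-2X/\kappa-T=T$.

*(b) Suppose $z>\kappa T$ and $c_2>1-\sqrt2\,T$.* Take $D=\sqrt2\,T$. Then $a_1+a_2=2D-z$, so
$$D-\ell(D)\ge z-D>(\kappa-\sqrt2)T=T.$$

*(c) Suppose $c_2\le1-\sqrt2\,T$.* Take $D=1-c_2$, which lies in $[\sqrt2\,T,\Delta]$. Then $a_2=0$ and $a_1=c_1-c_2\ge2c_1-1$. Using $d_1=w_1-c_1$ and $1-s\ge1/3$,
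$$D-\ell(D)=1-c_1+(1-s)(a_1-d_1)^+\ge1-c_1+\frac{3c_1-1-w_1}3=\frac{2-w_1}3\ge\frac12-\frac X3.$$
This is at least $T$, because $\kappa<3$. ∎

The constant $2+\sqrt2=1/s$ is exact for Mechanism 2. Take $B=1$ and an additive valuation. One agent has value and cost 1, and the other $n-1$ have value and cost $n^{-2}$, so $\omega=\mathrm{OPT}=1$. The valuable agent is hired only if she arrives in the first phase or opens the second. The expected value is therefore at most $s+2/n$.

We now turn to the component that ignores the prediction.

**Lemma 3.7.** *For $k=1$ and monotone $v$, Mechanism 3 obtains at least $\mathrm{OPT}/19$ in expectation. For $k=2$ and any non-negative submodular $v$, it obtains at least $\mathrm{OPT}/62$.*

*Proof.* Rescale so that $B=\mathrm{OPT}=1$, and let $M=\max_iv(i)$. Dynkin's rule hires the most valuable agent with probability at least $\int_{1/e}^1\frac{dt}{et}=1/e$. So it earns at least $M/e$.

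For the other branch, let $\beta=1/(1+\gamma)$ and $y_i=(w_i-\beta c_i)^+$ for $i\in S^*$. Then $y(S^*)\ge1-\beta=\beta\gamma$. Put
$$u_i=\frac{y_i}{y(S^*)}\le\Big(1+\frac1\gamma\Big)M,\qquad U=w(S^*\cap N_1),\qquad W=u(S^*\setminus N_1).$$
Suppose $T_1$ is $\gamma$-approximate. Then $\beta\gamma U/k\le\lambda\le\beta/k$. We claim that
$$\sum_{j=0}^kv(S_j)\ge\frac{\beta\gamma}k\min\{U,W\}.$$
If $\lambda=0$, then $U=0$ and the claim is trivial. If some agent $i$ enters $S_0$, then $v(S_j)+v(i)>\lambda$ for some $j\ge1$, and the claim holds. Otherwise every discarded agent outside $N_1$ has $m_i\le\lambda c_i$. Lemma 2.1 with $A=\{i\in S^*\setminus N_1:y_i>0\}$ then bounds the sum below by $y(A)/k\ge\beta\gamma W/k$.

Averaging over $J$, this branch earns at least $\mathbb E[\min\{U,W\}]/C$. For $k=1$ we can take $C=5.17\ge2(1+1/\gamma)$. For $k=2$ we can take $C=22.5\ge6(1+1/\gamma)/0.999$, which allows for a failure of the offline algorithm.

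Each agent lies in $N_1$ independently with probability $1/2$. So $\mathbb E[U]=\mathbb E[W]=1/2$, and
$$\mathrm{Var}(U-W)=\frac14\sum_{i\in S^*}\big(w_i^2+2w_iu_i+u_i^2\big)\le\frac{(4+1/\gamma)M}4\le\frac{\sigma M}4,$$
where $\sigma=5.59$ for $k=1$ and $\sigma=6.74$ for $k=2$. Hence
$$\mathbb E[\min\{U,W\}]=\frac12-\frac12\,\mathbb E|U-W|\ge\frac12-\frac{\sqrt{\sigma M}}4.$$
Adding the two branches and minimizing over $M\ge0$ gives
$$\mathbb E[v(S)]\ge\frac{qM}e+\frac{1-q}C\Big(\frac12-\frac{\sqrt{\sigma M}}4\Big)\ge\frac{1-q}{2C}-\frac{e\sigma(1-q)^2}{64\,qC^2}.$$
This exceeds $0.0531>1/19$ for $k=1$, and $0.01616>1/62$ for $k=2$. ∎

Theorem 3.2 follows from Lemma 3.7 and from Lemma 3.4 with $\lambda=(2-\sqrt2)\omega$.

## 4 Mechanisms for the Non-Monotone Case

We now drop monotonicity. The second phase grows two disjoint sets, and a coin tossed in advance decides which one is hired. Blocking is easier to control here, because the analysis only counts agents whose weight exceeds twice their cost.

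> **Mechanism 4** (tolerance $\tau\in[0,1]$). With probability $\tau$, run Mechanism 5. Otherwise run Mechanism 3 with $k=2$.

> **Mechanism 5** (uses $\omega$). Let $\lambda=5\omega/18$.
>
> 1. Among the agents arriving before time $1/10$, hire the first with $v(i)\ge\omega/10$, pay her $B$, and stop.
> 2. If nobody was hired, draw $J$ uniformly from $\{1,2\}$, and set $S_1=S_2=\emptyset$ and $B_1=B_2=B$.
> 3. For each later agent $i$, choose $j$ maximizing $m_i=v(i\mid S_j)$, and let $p_i=\min\{Bm_i/\lambda,\ B_j\}$. If she accepts $p_i$, add her to $S_j$ and subtract $p_i$ from $B_j$. She is hired, at price $p_i$, exactly when she is put in $S_J$.

The proof of Lemma 3.1 shows that both mechanisms are universally truthful, individually rational and budget-feasible.

**Theorem 4.1.** *For every non-negative submodular $v$ and every $\omega>0$, Mechanism 4 satisfies $\mathbb E[v(S)]\ge(\tau f_1+(1-\tau)f_2)\,\mathrm{OPT}$, where $f_2=1/62$ and*
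$$f_1=\begin{cases}(1-\varepsilon)/10&\text{if }\omega=(1-\varepsilon)\mathrm{OPT},\ \varepsilon\in[0,1),\\(1-5\varepsilon/4)^+/10&\text{if }\omega=(1+\varepsilon)\mathrm{OPT},\ \varepsilon\ge0.\end{cases}$$

**Corollary 4.2.** *Mechanism 4 is $10$-consistent for $\tau=1$. With $\tau=5/6$ it is $11.7$-consistent and $372$-robust.*

The theorem follows from Lemma 3.7 and the next lemma.

**Lemma 4.3.** *Mechanism 5 satisfies $\mathbb E[v(S)]\ge0.45\,\big(\min\{\mathrm{OPT},\omega\}/2-\lambda\big)$.*

*Proof.* Rescale so that $B=\lambda=1$ and $\omega=3.6$. Let
$$\Delta=\min\{\mathrm{OPT},\omega\}/2-1\le0.8,\qquad\theta=0.45\Delta\le0.36,$$
and assume $\Delta>0$. An agent is now *large* if $v(i)\ge0.36$. As before, fix the arrival times outside $S^*$ and assume that no large agent outside $S^*$ arrives in the first phase. Define $L$, $\mathcal E$, $P$ and $X$ as in Section 3, with $s=1/10$. Then (7) holds with $\kappa=9$. So it suffices to prove $\mathbb E[v(S)\mid\mathcal E]\ge\theta-X/9$.

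Since $\sum_{i\in S^*}(w_i/2-c_i)\ge\Delta$, we can choose numbers $0\le d_i\le(w_i/2-c_i)^+$ with $d(S^*)=\Delta$. Put
$$a_i=(c_i+\Delta-1)^+,\qquad\mu_i=\min\{a_i,d_i\}.$$
If $i\notin L$ and $d_i>0$, then $c_i<0.18$, so $a_i=0$. Thus $\mu_i=0$ outside $L$.

On $\mathcal E$, let $A$ be the set of agents of $S^*$ with $d_i>0$ who arrive in the second phase. Let $V=v(S_1)+v(S_2)$ at the end. We claim that
$$V\ge d(A)-\mu(A).\tag8$$
This is clear if $V\ge\Delta$. Otherwise $V<1$, and both remaining budgets are at least $1-V$ throughout. Let $A'=\{i\in A:c_i\le1-V\}$. Every discarded $i\in A'$ has $m_i<c_i$, so Lemma 2.1 gives $V\ge d(A')$. If $\mu_i=d_i$ for all $i\in A\setminus A'$, then (8) follows. If not, some $i\in A\setminus A'$ has $\mu_i=a_i>\Delta-V\ge d(A)-V$, and (8) follows again.

Given $\mathcal E$, the agents of $L$ surely arrive in the second phase, and the other agents of $S^*$ do so with probability $0.9$. By (8),
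$$\mathbb E[v(S)\mid\mathcal E]=\tfrac12\,\mathbb E[V\mid\mathcal E]\ge\tfrac12\big(0.9\Delta+0.1\,d(L)-\mu(L)\big)\ge\theta-0.45\,\mu(L).$$
It remains to check that $v(i)-\theta\ge4.05\,\mu_i$ for each $i\in L$. This is clear if $\mu_i=0$. Otherwise $v(i)\ge w_i\ge2(c_i+d_i)\ge2(1-\Delta)+4\mu_i$. Since $\mu_i\le\Delta\le0.8$,
$$v(i)-\theta-4.05\,\mu_i\ge2-2.45\Delta-0.05\,\mu_i\ge2-2.5\Delta\ge0.\qquad∎$$

## 5 Conclusions

With a correct prediction of the optimal value, two phases of posted prices recover a $1/(2+\sqrt2)$ fraction of the optimum for every monotone submodular valuation. The proof needs random arrival times only for the agents of one optimal solution. All other agents may arrive at arbitrary fixed times.

We have not determined the best possible consistency, which lies between $2$ and $2+\sqrt2$. The optimal consistency–robustness frontier, asked for in [1], also remains open. Our tradeoff still comes from a coin toss between two mechanisms, and testing the prediction against the first arrivals may do better.
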